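# On the JJT-Regularity of a Modified Standard Embedding: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Fandom Noubiap's paper on the standard embedding asserts that a certain perturbed embedding is, for almost all parameters, regular in the sense of Jongen, Jonker and Twilt (JJT) for $t\neq1$. Two examples show that this is false for general $C^3$ data. We prove the assertion for the same embedding and all $C^3$ data, apart from two explicitly described kinds of points. Neither exception can be omitted. Both disappear, for instance, if the constraint functions are non-zero, real analytic and not positive multiples of one another. The proof uses the theorems of Sard and Fubini and two linear independence computations. It needs no manifolds of matrices of prescribed rank and no earlier genericity theorem of optimization.

**Keywords:** Parametric optimization, standard embedding, generalized critical points, JJT-regularity, Sard's theorem

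## 1 Introduction

Let $f,h_i,g_j\in C^3(\mathbb R^n,\mathbb R)$, with finite index sets $I$ and $J$, define the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\mid h_i(x)=0,\ i\in I,\ \ g_j(x)\le0,\ j\in J\}.$$

Denote by $c_1,\dots,c_r$ the functions $h_i$, $g_j$ and $-\sum_{i\in I}h_i$. The last one may be left out if $I=\emptyset$. Fandom Noubiap [5, Section 4] embeds $(P)$ into the family

$$P_p(t)\qquad \min\{F(x,t)\mid x\in M_p(t)\},\qquad M_p(t):=\{x\mid G_i(x,t)\le0,\ i=0,\dots,r\},$$

where

$$\begin{aligned}
F(x,t)&:=tf(x)+\tfrac12(1-t)(x-x^0)^TA(x-x^0),\\
G_0(x,t)&:=\tfrac12\|x\|^2+b_0^Tx-q,\\
G_i(x,t)&:=c_i(x)+(t-1)(a_i+b_i^Tx),\qquad a_i:=|c_i(x^0)|,\quad i=1,\dots,r.
\end{aligned}$$

We let $p=(A,x^0,b,q)$ range over the open set $\mathcal P$ of all parameters with $A$ symmetric and non-singular and $q>0$. In [5] the set $M$ is non-empty and compact, and $p$ is further restricted by the following conditions:

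- $b_i^Tx^0>0$ for all $i$;
- $x^0\in M_p(t)$ for all $t\in[0,1)$;
- $G_0<0$ on $M\cup\{x^0\}$.

We call such parameters **admissible**. Theorem 4.1 of [5] makes three assertions for almost all of them:

(i) $P_p(t)$ is JJT-regular for $t\neq1$.

(ii) $(x^0,0)$ is of Type 1, and $x^0$ is a global minimizer of $P_p(0)$ if $A$ is positive definite.

(iii) $P_p(t)$ has a global minimizer for every $t\in[0,1)$.

The substance lies in (i), and **(i) is false as stated** (Examples 3.1 and 3.2). Theorem 3.1 below proves it outside the two situations exhibited by these examples, with no further assumption on the data and without requiring admissibility. Assertions (ii) and (iii) hold unchanged.

The five types and their genericity are due to Jongen, Jonker and Twilt [8]. Their transversality method (cf. [9]) works with manifolds of matrices of prescribed rank. The closest predecessor of (i) is the perturbation theorem of Rückmann and Tammer [11]; a non-parametric forerunner is [12]. Other embeddings are treated in [1], [2] and [6]. The theorem of [11] does not apply here, because the constant terms $a_i$ are not free parameters but functions of $x^0$.

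The paper [5] outlines a proof and refers for the details to the thesis [4], which was not available to us. From that outline we retain the separate treatment of points with and without linearly independent active gradients, and the use of Fubini's theorem. Describing turning points by test functions and kernel vectors is common in numerical continuation (cf. e.g. [10]).

Chapter 2 collects the definitions. Chapter 3 contains the theorem, its proof and the examples. Chapter 4 explains where the simplification comes from.

## 2 Theoretical Background

We write $\nabla=D_x^T$, and $J_0:=\{i\mid G_i(x,t)=0\}$ for the active index set. A feasible point $(x,t)$ is a **generalized critical point** (g.c. point) if $\nabla F$ and the $\nabla G_i$, $i\in J_0$, are linearly dependent. The **LICQ** holds if the $\nabla G_i$, $i\in J_0$, are linearly independent. We recall the five types of [8] (see also [7]) for inequality constraints.

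**Points with LICQ.** At such a g.c. point there are unique multipliers with $\nabla F+\sum_{i\in J_0}\lambda_i\nabla G_i=0$. For an index set $K$ with

$$\{i\in J_0\mid\lambda_i\neq0\}\subset K\subset J_0\tag{2.1}$$

put $z:=(x,(\lambda_i)_{i\in K})$ and

$$L_K:=F+\sum_{i\in K}\lambda_iG_i,\qquad H_K:=D_z^2L_K=\begin{pmatrix}D_x^2L_K&B_K\\B_K^T&0\end{pmatrix},$$

where $B_K$ has the columns $\nabla G_i$, $i\in K$. By the LICQ, the map $(v,\nu)\mapsto v$ is an isomorphism from $\ker H_K$ onto the null space of the form $D_x^2L_K$ restricted to $\ker B_K^T$. Hence the conditions on restricted Hessians can be stated as follows.

**Type 1:** No multiplier vanishes, and $H_{J_0}$ is non-singular.

**Type 2:** Exactly one multiplier $\lambda_j$ vanishes. With $K=J_0\setminus\{j\}$, both $H_{J_0}$ and $H_K$ are non-singular, and $G_j$ has non-zero derivative along the curve $D_zL_K=0$.

**Type 3:** No multiplier vanishes, $\ker H_{J_0}$ is spanned by one vector $w\neq0$, and
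$$D_z^3L_{J_0}(w,w,w)\neq0,\qquad D_tD_zL_{J_0}\,w\neq0.$$

The usual formulae for these two numbers result from inserting $w=(v,-B_{J_0}^{\dagger}D_x^2L_{J_0}v)$, where $\dagger$ denotes the pseudoinverse.

**Points without LICQ.** Both remaining types require that the active gradients be *minimally dependent*. This means that they satisfy a relation $\sum_{i\in J_0}\mu_i\nabla G_i=0$, unique up to a factor, with all $\mu_i\neq0$. Both also require $D_t\Lambda\neq0$ for $\Lambda:=\sum\mu_iG_i$. Equivalently, the $D_{(x,t)}G_i$, $i\in J_0$, are linearly independent.

**Type 4:** In addition, $|J_0|\le n$, the matrix $C:=W^TD_x^2\Lambda\,W$ is non-singular for a basis matrix $W$ of $\ker B_{J_0}^T$, and
$$\nabla F^TWC^{-1}W^T\nabla F\neq0.\tag{2.2}$$

**Type 5:** In addition, $|J_0|=n+1$, and
$$\nabla F\text{ is not in the span of any } n-1 \text{ active gradients.}\tag{2.3}$$

**Definition 2.1** *$P_p(t)$ is **JJT-regular** for $t\neq1$ if every g.c. point with $t\neq1$ is of one of the Types 1–5.*

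Our tool is the parametrized Sard theorem (cf. [3]).

**Theorem 2.2** *Let $\Phi(u,p)$ be a $C^\rho$ map from an open subset of $\mathbb R^k\times\mathbb R^N$ to $\mathbb R^e$, with $\rho>\max\{0,k-e\}$. Then, for almost all $p$, the matrix $D_u\Phi$ has rank $e$ at every zero $(u,p)$ at which $D_{(u,p)}\Phi$ has rank $e$.*

This is Sard's theorem for the projection $(u,p)\mapsto p$ on the manifold of these zeros.

## 3 The regularity of the perturbed embedding

### 3.1 Statement and preliminary outline

**Theorem 3.1** *Let $f,c_1,\dots,c_r\in C^3(\mathbb R^n,\mathbb R)$.*

*(i) For almost all $p\in\mathcal P$, every g.c. point $(x,t)$ with $t\neq1$ is of one of the Types 1–5, unless*

- *(E1) $x=0$ and $|J_0|>n+1$, or*
- *(E2) $c_i(x^0)=0$ and $c_i(x)=Dc_i(x)x$ for some $i\in J_0\setminus\{0\}$.*

*(ii) If $G_0(x^0,0)<0$ and $b_i^Tx^0>0$ for $i=1,\dots,r$, then $(x^0,0)$ is of Type 1. If moreover $A$ is positive definite, then $x^0$ is a global minimizer of $P_p(0)$.*

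*(iii) $P_p(t)$ has a global minimizer whenever $M_p(t)\neq\emptyset$. In particular, this holds for all admissible $p$ and all $t\in[0,1)$.*

**Proof of (ii) and (iii).** In (ii) all $G_i(x^0,0)$ are negative, $\nabla F(x^0,0)=0$, and $F(\cdot,0)$ is quadratic with the non-singular Hessian $A$. In (iii) the set $M_p(t)$ is a closed subset of a ball. ∎

The proof of (i) occupies the rest of this section and Sections 3.2–3.4. We discard the null set of parameters with $x^0=0$. We may also replace $a_i$ by $\varepsilon_ic_i(x^0)$ with fixed signs $\varepsilon_i$, since every $P_p(t)$ belongs to one of these $2^r$ families. Then $F$ and the $G_i$ are $C^3$ in $(x,t,p)$.

The symbol $d$ denotes the differential with respect to the unknowns of a system *and* $p$. Equations are **independent** at a solution if their differentials are linearly independent there. Only finitely many systems occur below, since each is determined by a choice of index sets. We take $p$ outside the null sets which Theorem 2.2 assigns to them. Then:

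> **(S)** If a system is independent at a solution, its Jacobian with respect to the unknowns has full row rank there. In particular, it has no more equations than unknowns.

The differentiability suffices. The systems $D_zL_K=0$ are $C^2$ and have one more unknown than equations. All others are $C^1$ and have at least as many equations as unknowns.

We call a list of equations **triangular** if each has a surjective derivative with respect to the variables written in brackets after it, and does not involve the variables bracketed later. Such a list is independent. We shall use that $D_{b_i}G_i\neq0$ for $x\neq0$, $t\neq1$, and that $A\mapsto Ay$ maps the symmetric matrices onto $\mathbb R^n$ for $y\neq0$.

From now on $(x,t)$ is a g.c. point with $t\neq1$ which satisfies neither (E1) nor (E2). Put $R_i:=G_i-x^T\nabla G_i$. These functions involve neither $A$ nor $b$:

$$R_0=-\tfrac12\|x\|^2-q<0,\qquad R_i=c_i(x)-Dc_i(x)x+(t-1)a_i\quad(i\ge1).$$

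Since (E2) fails, we have for $i\in J_0$

$$x^T\nabla G_i=0\iff R_i=0\ \Longrightarrow\ i\neq0\ \text{ and }\ D_tR_i=a_i\neq0.\tag{3.1}$$

**Lemma 3.2** *Let $x=\sigma x^0$ with $\sigma\neq0$.*

*a) If $\sigma=1$, then the LICQ holds.*

*b) If the LICQ holds, then $x^T\nabla G_i\neq0$ for all $i\in J_0$.*

**Proof.** Let $\sigma=1$. If two indices $i,j$ are active, or if an active $i$ has $x^T\nabla G_i=0$, then the single unknown $t$ solves the triangular system

$$G_i=0\ [b_i],\quad G_j=0\ [b_j]\qquad\text{or}\qquad R_i=0\ [t],\quad G_i=0\ [b_i],$$

respectively. Both contradict (S). This proves a), and b) for $\sigma=1$.

Let $\sigma\neq1$, let the LICQ hold, and suppose $x^T\nabla G_i=0$ for some $i\in J_0$. Both vectors are non-zero, so $n\ge2$. The triangular system

$$R_i=0\ [t],\qquad G_j=0\ [b_j]\ \ (j\in J_0),\qquad \nabla L_{J_0}=0\ [A]$$

has $|J_0|+n+1$ equations in the $|J_0|+2$ unknowns $(\sigma,\lambda,t)$. This contradicts (S). ∎

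The case $x=0$, $J_0\neq\emptyset$ is postponed to Section 3.4. In the next two sections we assume that $x\neq0$ whenever $J_0\neq\emptyset$.

### 3.2 Points with LICQ

Let the LICQ hold and let $K$ satisfy (2.1). The **test functions** of $K$ are

$$\lambda_j\ \ (j\in K),\qquad G_j\ \ (j\notin K),\qquad \det H_K.$$

**Lemma 3.3** *The matrix $(H_K\mid D_tD_z^TL_K)$ has full row rank, so that $D_zL_K=0$ defines a curve near $(z,t)$. At most one test function vanishes at $(z,t)$. If one does, its derivative along the curve is non-zero.*

**Proof.** If $\ker H_K$ is one-dimensional, let $w=(v,\nu)$ span it. Then $v\neq0$ and $B_K^Tv=0$. The adjugate of $H_K$ is a non-zero multiple of $ww^T$, so $d\det H_K$ is a non-zero multiple of $w^T(dH_K)w$.

Consider a linear relation

$$\xi^Td(\nabla L_K)+\sum_{i\in J_0}\eta_i\,dG_i+\sum_{j\in K,\ \lambda_j=0}\kappa_j\,d\lambda_j+\theta\,w^T(dH_K)w=0,\tag{3.2}$$

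where the last term is absent ($\theta=0$) unless $\dim\ker H_K=1$. We show that all coefficients vanish.

Put $y:=x-x^0$, and $\nu_i:=0$ for $i\notin K$. Up to non-zero factors, the components of (3.2) belonging to $A$, $b_i$ and $x^0$ give

$$(\xi^Tu)(y^Tu)+\theta(v^Tu)^2=0\quad\text{for all }u\in\mathbb R^n,\tag{3.3}$$

$$\lambda_i\xi+\eta_ix+2\theta\nu_iv=0\quad\text{for all }i\in J_0,\tag{3.4}$$

$$A\xi+\sum_{i\in J_0\setminus\{0\}}\eta_i\,D_{x^0}^Ta_i=0.\tag{3.5}$$

For (3.3) we have varied $A$ in the direction $uu^T$.

Suppose $\xi\neq0$. By (3.5) there is an $i\in J_0$ with $\eta_i\neq0$, and thus $\eta_ix\neq0$.

*Case I: $\theta=0$.* By (3.3), $x=x^0$. By (3.4), $\lambda_i\neq0$ and $x$ is a multiple of $\xi$. The $\lambda_i$-component of (3.2) reads $\xi^T\nabla G_i=0$.

*Case II: $\theta\neq0$.* By (3.3), $\xi$ and $y$ are multiples of $v$. By (3.4), so is $x$, and $i\in K$. Hence $x^0=x-y$ is a multiple of $v$ too, and $v^T\nabla G_i=0$.

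In both cases $x$ is a non-zero multiple of $x^0$ with $x^T\nabla G_i=0$, contrary to Lemma 3.2 b). So $\xi=0$. Now (3.3), (3.4) and (3.2) give in turn $\theta=0$, $\eta=0$ and $\kappa=0$.

In particular, the equations $D_zL_K=0$ are independent, and (S) gives the first assertion. It implies $\dim\ker H_K\le1$. Therefore (3.2) accounts for *every* vanishing test function, and the system remains independent when all of them are appended. By (S) there is room for only one further equation, and with it the Jacobian in $(z,t)$ is non-singular. This gives the remaining assertions. ∎

We apply the lemma with $K=J_0$. There are three possibilities.

- No test function vanishes. The point is of **Type 1**.
- Only $\lambda_j$ vanishes. Then $H_{J_0}$ is non-singular. Apply the lemma again with $K=J_0\setminus\{j\}$, whose test function $G_j$ vanishes. It shows that $H_K$ is non-singular and that $G_j$ has non-zero derivative along the curve. The point is of **Type 2**.
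- Only $\det H_{J_0}$ vanishes. The full row rank gives $\ker H_{J_0}=\mathbb Rw$ and $D_tD_zL_{J_0}w\neq0$. The curve has the tangent $(w,0)$, and the derivative of $\det H_{J_0}$ in this direction is a multiple of $D_z^3L_{J_0}(w,w,w)$. So this number is non-zero, and the point is of **Type 3**.

### 3.3 Points without LICQ

Let the LICQ fail. Then $x\neq x^0$ by Lemma 3.2 a). Choose a *minimal* set $K\subset J_0$ with linearly dependent gradients, and an index $l\in K$. We have $\sum_{i\in K}\mu_i\nabla G_i=0$ with all $\mu_i\neq0$ and $\mu_l=1$. Put $K':=K\setminus\{l\}$ and $\Lambda:=\sum_{i\in K}\mu_iG_i$.

**Lemma 3.4** *The system*
$$\nabla\Lambda=0,\qquad G_i=0\quad(i\in J_0)\tag{3.6}$$
*in the $n+|K|$ unknowns $(x,(\mu_i)_{i\in K'},t)$ is independent at our point.*

**Proof.** Suppose that $\xi^Td(\nabla\Lambda)+\sum_{i\in J_0}\eta_i\,dG_i=0$ is a non-trivial relation. Its $b_i$-components give $\mu_i\xi+\eta_ix=0$, where $\mu_i:=0$ for $i\notin K$. Since $x\neq0$, we may scale the relation so that $\xi=-x$ and $\eta=\mu$. In view of (3.6), it then says that

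$$\Lambda-x^T\nabla\Lambda=\sum_{i\in K}\mu_iR_i$$

has zero differential. This function also has the value zero. Its value and its $\mu$-derivatives show that $R_i=0$ for all $i\in K$. By (3.1), $0\notin K$ and $a_i\neq0$ for $i\in K$.

The $t$-derivative gives $\sum_{i\in K}\mu_ia_i=0$, which forces $K'\neq\emptyset$. Our point therefore solves the triangular system

$$\sum_{i\in K}\mu_ia_i=0\ [\mu],\qquad R_l=0\ [t],\qquad G_i=0\ [b_i]\ \ (i\in K'),\qquad\nabla\Lambda=0\ [b_l].$$

It has $n+|K|+1$ equations, contrary to (S). ∎

Applying (S) to (3.6) gives $|J_0|\le|K|$. Thus $J_0=K$, the active gradients are minimally dependent, and $|J_0|\le n+1$. Moreover, the square Jacobian

$$\begin{pmatrix}D_x^2\Lambda&B_{K'}&D_t\nabla\Lambda\\B_K^T&0&(D_tG_i)_{i\in K}\end{pmatrix}\tag{3.7}$$

is non-singular. Multiplying it from the left by $(0,\mu^T)$ gives $(0,0,D_t\Lambda)$, so $D_t\Lambda\neq0$.

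Let $v\in\ker B_K^T$ be such that $D_x^2\Lambda\,v$ is orthogonal to $\ker B_K^T$. Since $B_K$ and $B_{K'}$ have the same range, $D_x^2\Lambda\,v+B_{K'}\nu=0$ for some $\nu$. Then $(v,\nu,0)$ lies in the kernel of (3.7), so $v=0$. Hence $C$ is non-singular.

It remains to secure (2.2) or (2.3), respectively. Fix $K$, $l$ and $(x^0,b,q)$. The system (3.6) with $J_0=K$ does not involve $A$. Its solutions with non-singular Jacobian are isolated, hence countable in number. At each of them, the condition in question excludes only a null set of vectors $\nabla F$: the zeros of a non-zero quadratic form, or finitely many proper subspaces. For $x\neq x^0$ and $t\neq1$ the affine map

$$A\longmapsto\nabla F=t\nabla f(x)+(1-t)A(x-x^0)$$

is onto. So only a null set of matrices $A$ is excluded.

The set of all parameters excluded in this way is a projection of a Borel set, hence Lebesgue measurable. By Fubini's theorem it is a null set. Outside it, our point is of **Type 4** or **Type 5**.

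### 3.4 The origin

Finally, let $x=0$ and $J_0\neq\emptyset$. By (3.1), each $i\in J_0$ satisfies $i\neq0$ and $a_i\neq0$. Therefore

$$t=1-c_i(0)/a_i,\qquad D_tG_i=a_i.\tag{3.8}$$

For fixed $x^0$ this leaves finitely many possibilities for $(t,J_0)$. For each of them, the vectors

$$\nabla F=t\nabla f(0)+(t-1)Ax^0,\qquad\nabla G_i=\nabla c_i(0)+(t-1)b_i\quad(i\in J_0)$$

jointly form a surjective affine function of $(A,b)$. So, for almost all $(A,b)$, any $n$ or fewer of them are linearly independent. If $|J_0|=n+1$, then also $\det(\nabla G_i^T,a_i)_{i\in J_0}\neq0$ for almost all $b$, since this is a non-zero polynomial in the gradients. By Fubini's theorem, as above, both statements hold for almost all $p$.

Our g.c. point must then have $|J_0|\ge n$. If $|J_0|=n$, the LICQ holds, no multiplier vanishes and $\ker B_{J_0}^T=\{0\}$, so the point is of **Type 1**. If $|J_0|=n+1$, it is of **Type 5**. The case $|J_0|>n+1$ is (E1). This completes the proof of Theorem 3.1. ∎

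### 3.5 The two exceptions

**Corollary 3.5** *Let $f,c_1,\dots,c_r\in C^3(\mathbb R^n,\mathbb R)$ satisfy the condition*

*(N) for almost all $x^0$, no $c_i(x^0)$ vanishes, and no $n+2$ of the numbers $c_i(0)/|c_i(x^0)|$ have a common non-zero value.*

*Then $P_p(t)$ is JJT-regular for $t\neq1$ for almost all $p\in\mathcal P$. Condition (N) holds if the $c_i$ are real analytic, none is identically zero, and none is a positive multiple of another.*

**Proof.** The first part of (N) excludes (E2). By (3.8), the second part excludes (E1).

A non-zero analytic function vanishes only on a null set, which gives the first part of (N) in the analytic case. Suppose that the quotients for $i$ and $j$ agree and are non-zero on a set of positive measure. Then $c_i(0)$ and $c_j(0)$ have the same sign, and analyticity gives $c_j(0)c_i\equiv\pm c_i(0)c_j$. Evaluation at $0$ shows that the sign is $+$. So $c_i$ is a positive multiple of $c_j$, and $i=j$. ∎

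**Illustration examples**

The following examples show that neither exception can be dropped, even for admissible parameters. In both, $n=1$, $I=\emptyset$ and $f$ is arbitrary. We leave out the empty sum $-\sum h_i$. If it is kept, the points below are still feasible and of no type.

**Example 3.1** Let $g_j(x)=j(x-1)(x-3)$ for $j=1,2,3$, so that $M=[1,3]$. For every $p$ with $x^0\neq1,3$, the point

$$(x,t)=\bigl(0,\ 1-3/|g_1(x^0)|\bigr)$$

is feasible and has $3>n+1$ active constraints. It is therefore a g.c. point of none of the five types. This applies to the open set of admissible parameters with $1<x^0<3$, all $b_i>0$ and $q$ large. Here (E1) holds and (E2) does not.

**Example 3.2** Let $g_1\in C^\infty$ vanish on $M=[-1,1]$, be positive elsewhere, and satisfy $g_1(x)=x$ on $[2,3]$. Take $0<x^0<1$, all $b_i>0$, and $q$ so large that $G_0<0$ on $[-1,3]$. These parameters are admissible and form an open set.

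For $t=1-1/b_1$ the function $G_1(\cdot,t)$ vanishes on $[2,3]$. At $(5/2,t)$ we thus have $J_0=\{1\}$ and $D_xG_1=D_x^2G_1=0$. This g.c. point is of none of the five types. Here (E2) holds and (E1) does not.

## 4 Conclusions and further remarks

(i) Two observations replace the analysis of matrices by rank. With the LICQ, regularity of the curve already forces $\dim\ker H_K\le1$, so the single relation (3.2) yields Types 1, 2 and 3. Without the LICQ, passing to a minimal dependent set provides the rank condition and the non-zero multipliers, and the single matrix (3.7) provides the other conditions on the constraints for Types 4 and 5.

(ii) Much of the remaining work is caused by the special form of the embedding. Suppose instead that $\frac12x^TAx+\alpha^Tx$ is added to a $C^3$ objective and $b_i^Tx+\beta_i$ to $C^3$ inequality constraints, with all coefficients free as in [11]. Then the $\alpha$-, $\beta$- and $A$-components of (3.2) give $\xi=0$, $\eta=0$ and $\theta=0$ at once. The $\beta$- and $b_l$-components prove Lemma 3.4, and $\alpha$ replaces $A$ in the Fubini argument. Lemma 3.2 and Section 3.4 are not needed.

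(iii) Admissibility forces $x^0\in M$, as one sees by letting $t\to1$. It therefore confines $p$ to a null set whenever $M$ is a null set, which is the usual situation with equality constraints. Theorem 3.1 (i), (ii) and Corollary 3.5 also cover infeasible starting points. For these, $M_p(t)$ is non-empty for all $t\le1$ if some $\bar x\in M$ satisfies $G_0\le0$ and $|c_i(x^0)|+b_i^T\bar x\ge0$ for $i=1,\dots,r$, because then $\bar x\in M_p(t)$.
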